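# Worst-Case Suboptimality of Minimum-Energy Distributed Filtering on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much can be gained by replacing the minimum-energy distributed filter of Zamani and Ugrinovskii with arbitrary causal filters. The plant is linear and not asymptotically stable. The $N$ nodes send their full estimates over directed links with scalar noise weights, and performance is the squared $H_\infty$ gain to the stacked estimation error. For isotropic sensors, which include all sensors of a scalar plant, the best guarantee of the minimum-energy design is the reciprocal of a one-sided Dirichlet eigenvalue of the graph. In this case we determine its worst-case ratio to the optimum exactly, for every $N$. The ratio is $4N^2/\pi^2+O(N)$, and on acyclic graphs it is of order $N^2/\log^2N$. The lower bounds on the gain allow nonlinear filters and arbitrary sensors, and they are matched by linear time-invariant filters. On a network with identical links and one accurate sensor, these filters keep the squared gain bounded, while the best minimum-energy guarantee grows at least quadratically in $N$.

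## I. INTRODUCTION

When sensors relay estimates through imperfect channels, disturbances accumulate along the way. Distributed $H_\infty$ filtering aims to bound this accumulation. Most designs rest on sufficient conditions, so a poor guarantee could be due to the analysis, to the structure of the filter, or to the network. This paper separates these three causes for the minimum-energy filter.

Ugrinovskii [3] designed observer networks using a storage function at each node. Related matrix inequality designs appear in [4], [5], [6]. Zamani and Ugrinovskii [1] obtained decoupled Riccati equations by letting each node treat its neighbours' estimates as perturbed copies of the state, with a chosen confidence. They later computed confidence parameters by semidefinite programming [2]. The distance of such guarantees from the optimum is difficult to assess. Zheng *et al.* [7] list the analogous question, for block-diagonal Lyapunov functions in decentralized control, as open.

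Performance limits are known in other settings. Bamieh *et al.* [8] treated linear local feedback on lattices. Pirani *et al.* [9] bounded the $H_\infty$ norm of a fixed consensus protocol on directed graphs, and showed that a backward edge along a path of a tree increases this norm. Li *et al.* [10] proved a converse for all causal schemes in a stochastic model with coded messages. We know of no earlier sharp comparison of a distributed $H_\infty$ design with all causal filters on directed graphs.

We give such a comparison for non-Hurwitz plants, links that carry full estimates with scalar noise weights, and uniformly weighted errors. With isotropic sensors, the optimally tuned design of [1] is described exactly by a grounded version of Yoshida's nonlinear digraph Laplacian [11]. For scalar plants, no sharper analysis of that filter is possible. A different filter, however, can improve the squared gain by a factor of $4N^2/\pi^2+O(N)$, and no causal filter can do better. A form of this upper bound extends to bounded partial measurements when the non-Hurwitz eigenvalues are simple.

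Section II reviews the filter and Section III states the main result. Section IV solves the tuning problem. Section V proves the limits for arbitrary filters, Section VI constructs the matching examples, and Section VII concludes.

## II. Minimum-Energy Distributed Filtering

Consider the plant and measurements
$$\dot x=Ax+Bw,\quad x(0)=x_0\in\mathbb R^n,\qquad y_i=C_ix+v_i,\quad i=1,\dots,N. \tag{1}$$
Throughout, $N\ge2$ and $A$ has an eigenvalue with nonnegative real part. The measurement noise weights are absorbed into $C_i$. Put $Q=BB^\top$ and $G_i=C_i^\top C_i$. The sensors are *isotropic* if each $G_i$ is a multiple of the identity, possibly zero. This always holds when $n=1$.

Node $i$ receives
$$c_{ij}=\hat x_j+g_{ij}^{-1/2}\epsilon_{ij},\qquad j\in\mathcal N_i, \tag{2}$$
where $g_{ij}>0$ is the precision of the link. We set $g_{ij}=0$ when there is no link. In the notation of [1], $W_{ij}=I$ and $S_{ij}=g_{ij}^{-1}I$, as in the example of that paper.

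Let $e$ stack the errors $e_i=\hat x_i-x$, and let $d$ stack all $v_i$ and $\epsilon_{ij}$. A filter network *attains level* $p$ if there are weights $\mathcal X_i>0$ such that
$$p\int_0^T|e|^2dt\le\sum_i\|x_0-\xi_i\|^2_{\mathcal X_i}+\int_0^T\big(N|w|^2+|d|^2\big)dt \tag{3}$$
for all $T$, initial states, prior estimates $\xi_i$ and disturbances. This is the criterion of [1] with $P=pI$, and $1/p$ is the squared gain.

An *admissible* filter at node $i$ is any deterministic causal map from $\xi_i,y_i,(c_{ij})_j$ to $\hat x_i$. It may be nonlinear, time-varying or infinite-dimensional, and its design may use all network parameters. We require only well-posedness: every subnetwork has a unique locally square integrable response, depending causally on its locally square integrable inputs. Let $p_{\rm opt}$ be the supremum of the levels attained by admissible filters.

The minimum-energy filter is an observer of the form
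$$\dot{\hat x}_i=A\hat x_i+H_i(y_i-C_i\hat x_i)+\sum_{j\in\mathcal N_i}H_{ij}(c_{ij}-\hat x_i),\qquad \hat x_i(0)=\xi_i. \tag{4}$$
Given confidence matrices $Z_{ij}>0$, put $Y_{ij}=(g_{ij}^{-1}I+Z_{ij})^{-1}$ and $\Delta_i=\sum_{j\in\mathcal N_i}Y_{ij}$. Thus $Y_{ij}$ ranges over the symmetric matrices with $0<Y_{ij}<g_{ij}I$. The gains are $H_i=K_i^{-1}C_i^\top$ and $H_{ij}=K_i^{-1}Y_{ij}$, where $M_i>0$ and
$$\dot K_i=-K_iQK_i-A^\top K_i-K_iA+G_i+\Delta_i-M_i^{-1},\qquad K_i(0)=\mathcal X_i. \tag{5}$$

Theorem 1 of [1] requires bounded positive definite solutions of (5) and one coupling inequality. Since $Y_{ij}Z_{ij}Y_{ij}=Y_{ij}-Y_{ij}^2/g_{ij}$, that inequality reads
$$\sum_ie_i^\top(M_i^{-1}-\Delta_i)e_i+\Psi(e)>p|e|^2\qquad(e\ne0), \tag{6}$$
where
$$\Psi(e)=\sum_i\sum_{j\in\mathcal N_i}\Big(2e_i^\top Y_{ij}(e_i-e_j)-g_{ij}^{-1}|Y_{ij}e_i|^2\Big).$$

Let $p_{\rm ME}$ be the supremum of the $p>0$ for which these conditions can be met by some $Z_{ij},M_i,\mathcal X_i$, or zero if there is none. By completing squares in $w,v_i,\epsilon_{ij}$, the derivative of $\sum_ie_i^\top K_ie_i$ is at most $N|w|^2+|d|^2$ minus the left side of (6). Hence $p_{\rm ME}\le p_{\rm opt}$.

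We apply quadratic inequalities to complex data by adding the inequalities for the real and imaginary parts. For nonlinear filters this means two separate experiments.

## III. Main Result

A *mode* is a unit vector $\nu\in\mathbb C^n$ with $A\nu=a\nu$ and $\operatorname{Re}a\ge0$. Given a mode, regard the plant as node $N+1$ and put $g_{i,N+1}=|C_i\nu|^2$. For $\phi\in\mathbb R^N$, with $\phi_{N+1}=0$ and $t_+=\max(t,0)$, define
$$\mathcal E_\nu(\phi)=\sum_{i=1}^N\sum_{j=1}^{N+1}g_{ij}(\phi_i-\phi_j)_+^2,\qquad \Lambda=\min_\nu\ \min_{\phi\ge0,\ |\phi|=1}\mathcal E_\nu(\phi). \tag{7}$$

Next, let $\omega_k=k/(k+1)$ for $k<N$, let $\omega_N=N$, and define
$$\rho_N=\max_{\phi\ne0}\frac{|\phi|^2}{\sum_{k=1}^N\omega_k(\phi_k-\phi_{k+1})^2}. \tag{8}$$
Let $\mathbf 1_k$ be the indicator vector of $\{1,\dots,k\}$. Writing $\phi=\sum_k(\phi_k-\phi_{k+1})\mathbf 1_k$ shows that $\rho_N$ is the largest eigenvalue of
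$$\sum_{k<N}\mathbf 1_k\mathbf 1_k^\top+\sum_{k\le N}k^{-1}\mathbf 1_k\mathbf 1_k^\top .$$
The nonzero block of the first sum is the inverse Laplacian of a path with $N-1$ free nodes, grounded at one end. Its norm is $(4\sin^2\frac{\pi}{4N-2})^{-1}$. The second sum consists of $N$ orthogonal projections. Therefore
$$\rho_N=4N^2/\pi^2+O(N).$$

**Theorem 1.** *Fix a plant (1) with $A$ not Hurwitz. Consider $N$-node networks with links (2), isotropic sensors and $p_{\rm ME}>0$.*

*(a) The supremum of $p_{\rm opt}/p_{\rm ME}$ equals $\rho_N$. It is approached by linear time-invariant filters.*

*(b) Over acyclic networks the supremum is $\Theta(N^2/\log^2N)$, with absolute constants. This order is achieved by observers (4) with constant gains.*

*(c) For each $c>0$ there is a network with all link precisions equal to $1$ and a single sensor $C_N=\sqrt c\,I$ such that*
$$\frac Nc\le\frac1{p_{\rm opt}}\le\frac Nc+1,\qquad \frac1{p_{\rm ME}}\ge\frac{(2N-1)^2}{\pi^2}.$$

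With $c=N$, part (c) gives an optimal squared gain of at most $2$ for every $N$. Letting $c\to\infty$ shows that the constant $4/\pi^2$ is already sharp for identical links.

## IV. Optimal Tuning

The following lemma selects the confidence weights for one mode.

**Lemma 1.** *Fix a mode and let $0<p<\Lambda$. There are $u_{ij}\in[0,g_{ij}]$ such that, for all nonzero $z\in\mathbb R^N$,*
$$\sum_ig_{i,N+1}z_i^2+\sum_i\sum_{j\in\mathcal N_i}\Big(2u_{ij}z_i(z_i-z_j)-\frac{u_{ij}^2}{g_{ij}}z_i^2\Big)>p|z|^2. \tag{9}$$

*Proof.* The $C^1$ function $\mathcal E_\nu(\phi)-p|\phi|^2-2\sum_i\log\phi_i$ tends to infinity at infinity and at the boundary of the positive orthant. At a minimizer, $\frac12\partial_i\mathcal E_\nu(\phi)=p\phi_i+1/\phi_i$. Put
$$u_{ij}=g_{ij}(1-\phi_j/\phi_i)_+,$$
and let $\Gamma$ be the symmetric matrix of the left side of (9). Its off-diagonal entries are nonpositive. Since $u_{ij}\phi_i=g_{ij}(\phi_i-\phi_j)_+$,
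$$(\Gamma\phi)_i=g_{i,N+1}\phi_i+\sum_{j\le N}(u_{ij}\phi_i-u_{ji}\phi_j)=\tfrac12\partial_i\mathcal E_\nu(\phi)>p\phi_i.$$
The claim follows from the standard ground state identity
$$z^\top\Gamma z=\sum_i\frac{(\Gamma\phi)_i}{\phi_i}z_i^2-\sum_{i<j}\Gamma_{ij}\phi_i\phi_j\Big(\frac{z_i}{\phi_i}-\frac{z_j}{\phi_j}\Big)^2.\qquad\blacksquare$$

In this tuning, node $i$ listens only to neighbours with $\phi_j<\phi_i$.

**Theorem 2.** *(a) For arbitrary sensors, $p_{\rm ME}\le\Lambda$. For isotropic sensors, $p_{\rm ME}=\Lambda$.*

*(b) Suppose the eigenvalues of $A$ with nonnegative real part are simple and $\|C_i\|\le\bar c$ for all $i$. Then $p_{\rm ME}\ge\beta\min\{1,\Lambda\}$, where $\beta>0$ depends only on $A,B,\bar c$.*

*Proof. Upper bound.* Assume (5) and (6), and let $\nu,\phi$ attain (7). Take $e_i=\phi_i\nu$. With $u=\nu^*Y_{ij}\nu\ge0$ we have $|Y_{ij}\nu|\ge u$. The $(i,j)$ term of $\Psi$ is therefore at most
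$$2u\phi_i(\phi_i-\phi_j)-u^2\phi_i^2/g_{ij}\le g_{ij}(\phi_i-\phi_j)_+^2.$$
By (5), (6) and $\operatorname{Re}a\ge0$, the function $h(t)=\sum_i\phi_i^2\,\nu^*K_i(t)\nu$ satisfies $\dot h\le\Lambda-p$. Since $h$ stays nonnegative, $p\le\Lambda$.

*A sufficient condition.* Let $X_i\ge0$ and $0\le Y_{ij}\le g_{ij}I$, and put $\mathcal R_i=G_i-A^\top X_i-X_iA-X_iQX_i$. Suppose that $p>0$ and
$$\mathcal R_i\ge0,\qquad \sum_ie_i^\top\mathcal R_ie_i+\Psi(e)>p|e|^2\quad(e\neq0). \tag{10}$$
We claim that $p_{\rm ME}\ge p$.

First perturb the $Y_{ij}$ so that $0<Y_{ij}<g_{ij}I$, preserving (10). Then $\mathcal R_i+\Delta_i>0$. Indeed, either $\Delta_i>0$, or $\mathcal N_i$ is empty and (10), tested on vectors supported at $i$, gives $\mathcal R_i>0$. Next perturb the $X_i$ to be positive definite, preserving the strict inequalities. With $M_i^{-1}=\mathcal R_i+\Delta_i$, the constants $K_i=X_i$ solve (5), and (6) holds. This proves the claim.

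For isotropic sensors and $0<p<\Lambda$, Lemma 1 gives (10) with $X_i=0$ and $Y_{ij}=u_{ij}I$. This proves (a).

*Part (b).* All constants below depend only on $A,B,\bar c$. Let $\nu_k$ be one mode for each eigenvalue with nonnegative real part, chosen in conjugate pairs. Let $\nu_k\psi_k^*$ be the corresponding spectral projections, and let $\Pi=I-\sum_k\nu_k\psi_k^*$ be the stable one. Define
$$O_i=\int_0^1e^{-A^\top t}G_ie^{-At}dt+\Pi^\top\Pi,$$
$$X_i^0=\int_0^1(1-t)e^{-A^\top t}G_ie^{-At}dt+\int_0^\infty e^{A^\top t}\Pi^\top\Pi e^{At}dt.$$
Integration by parts gives $A^\top X_i^0+X_i^0A=G_i-O_i$. Also $\|X_i^0\|\le\text{const}$ and $X_i^0\le\text{const}\cdot O_i$, so $X_i^0QX_i^0\le\text{const}\cdot O_i$. For a small constant $\vartheta\in(0,1]$, the choice $X_i=\vartheta X_i^0$ thus yields $\mathcal R_i\ge\vartheta O_i/2$.

The matrices $\int_0^1f(t)e^{-At}dt$, with complex $f\in\mathcal L_2$, form a finite-dimensional and hence closed space. It contains each $e^{-At}$ for $0\le t\le1$, and so, by differentiation, every polynomial in $A$. In particular it contains $\nu_k\psi_k^*$. Put $z_i^k=\psi_k^*e_i$. The Cauchy–Schwarz inequality now gives a constant $\beta_1>0$ with
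$$e_i^\top\mathcal R_ie_i\ge\beta_1\Big(\sum_k|C_i\nu_k|^2|z_i^k|^2+|\Pi e_i|^2\Big).$$
Decrease $\beta_1$ so that $\beta_1\sum_k\psi_k\psi_k^*\le I$.

For $0<p'<\Lambda$, take weights $u_{ij}^k$ from Lemma 1, equal for conjugate modes, and put $Y_{ij}=\beta_1\sum_ku_{ij}^k\psi_k\psi_k^*$. This matrix is real, lies between $0$ and $g_{ij}I$, and satisfies $|Y_{ij}e_i|^2\le\beta_1\sum_k(u_{ij}^k)^2|z_i^k|^2$. Applying (9) to each mode and using $e_i=\sum_kz_i^k\nu_k+\Pi e_i$, we obtain
$$\sum_ie_i^\top\mathcal R_ie_i+\Psi(e)\ge\beta_1\sum_i\Big(p'\sum_k|z_i^k|^2+|\Pi e_i|^2\Big)\ge\frac{\beta_1\min\{1,p'\}}{n+1}|e|^2.$$
By (10), part (b) holds with $\beta=\beta_1/(n+1)$. $\blacksquare$

The number $\Lambda$ also limits other designs.

**Proposition 1.** *Consider observers (4) with continuous gains and arbitrary sensors.*

*(a) Suppose $V=\sum_ie_i^\top X_i(t)e_i$, with $C^1$ matrices $X_i\ge0$, satisfies $\dot V+p|e|^2\le N|w|^2+|d|^2$ for all $t,e,w,d$. Then $p\le4\Lambda$.*

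*(b) If $n=1$, all $H_{ij}(t)\ge0$, and level $p$ is attained, then $p\le\Lambda$.*

*Proof.* Let $\nu,\phi$ attain (7), and set $w=0$. Then
$$\dot e_i=Ae_i+H_i(v_i-C_ie_i)+\sum_jH_{ij}(e_j-e_i+g_{ij}^{-1/2}\epsilon_{ij}).$$

(a) Let $z_i$ be the value at time $\phi_i^2$ of one standard Brownian motion. Let $\theta_{ij}=1-\phi_j^2/\phi_i^2$ if $\phi_i>\phi_j$, and $\theta_{ij}=0$ otherwise. Substitute
$$e_i=z_i\nu,\qquad v_i=C_ie_i,\qquad \epsilon_{ij}=\sqrt{g_{ij}}\,\theta_{ij}e_i$$
into the dissipation inequality and take expectations. The gains drop out because $\mathbb E[z_i(z_j-z_i+\theta_{ij}z_i)]=0$. Also $\theta_{ij}\phi_i\le2(\phi_i-\phi_j)_+$, so $\mathbb E|d|^2\le4\Lambda$. Thus the nonnegative function $h=\sum_i\phi_i^2\nu^*X_i\nu$ satisfies $\dot h\le4\Lambda-p$, which forces $p\le4\Lambda$.

(b) Take $x_0=0$, $\xi_i=\phi_i$, $v_i=C_i\phi_ie^{at}$ and $\epsilon_{ij}=\sqrt{g_{ij}}(\phi_i-\phi_j)_+e^{at}$. The functions $f_i=e_i-\phi_ie^{at}$ start at zero and satisfy
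$$\dot f_i=(a-H_iC_i)f_i+\sum_jH_{ij}\big(f_j-f_i+(\phi_j-\phi_i)_+e^{at}\big).$$
This is a cooperative system with nonnegative input, so $f_i\ge0$. Letting $T\to\infty$ in (3) gives $p\le\Lambda$. $\blacksquare$

For a scalar plant, every minimum-energy filter has positive gains $H_{ij}$. The condition of [1] therefore yields the true optimal level of that family. This agrees with the exactness of diagonal storage functions for positive systems [12].

## V. Limits for Arbitrary Causal Filters

Fix a mode. For a nonempty set $S\subseteq\{1,\dots,N\}$ and $j\in\{1,\dots,N+1\}\setminus S$, write $g_j(S)=\sum_{i\in S}g_{ij}$.

**Lemma 2.** *If admissible filters attain level $p>0$, then*
$$\sum_{j\notin S}g_j(S)\ge p\,\omega_{|S|}. \tag{11}$$
*If the network is acyclic, then also*
$$\prod_{j\notin S}\big(1+2g_j(S)/p\big)\ge1+|S|. \tag{12}$$

*Proof.* Applying (3) to zero data shows that every node maps zero data to zero. Now take $\xi_i=0$, $w=0$ and $x=\nu e^{at}$. Run the subnetwork outside $S$ with zero messages from $S$. For $i\in S$ and $j\in\mathcal N_i\setminus S$, set
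$$v_i=-C_ix,\qquad \epsilon_{ij}=-\sqrt{g_{ij}}\,\hat x_j,$$
and set all other disturbances to zero. By uniqueness, $\hat x_i=0$ on $S$.

Let $\|\cdot\|$ be the $\mathcal L_2[0,T]$ norm. Put $k=|S|$, $e_{N+1}=0$ and $\tau=\|x\|^2$, so that $\tau\to\infty$ as $T\to\infty$. With $r^2=\sum_{j\notin S}\|e_j\|^2$, inequality (3) gives
$$p(k\tau+r^2)\le O(1)+\sum_{j\notin S}g_j(S)\|x+e_j\|^2\le O(1)+(\sqrt\tau+r)^2\sum_{j\notin S}g_j(S).$$
If $k=N$, then $r=0$. Otherwise use $(\sqrt\tau+r)^2\le(1+1/k)(k\tau+r^2)$. In both cases (11) follows as $T\to\infty$.

For an acyclic network, list the filter nodes outside $S$ in topological order as $j_1,\dots,j_m$. Let $J_q$ be the right side of (3) when we keep the measurement disturbances and the disturbances on links from $j_1,\dots,j_q$, and delete the rest. Disturbances on links from $j_q,\dots,j_m$ enter after $j_q$ in the topological order, so deleting them leaves $e_{j_q}$ unchanged. Hence $p\|e_{j_q}\|^2\le J_{q-1}$, and
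$$p\tau+J_q=p\tau+J_{q-1}+g_{j_q}(S)\|x+e_{j_q}\|^2\le\big(1+2g_{j_q}(S)/p\big)(p\tau+J_{q-1}).$$
Finally, $J_0=O(1)+g_{N+1}(S)\tau$ and $J_m\ge pk\tau$. Iterating and letting $T\to\infty$ gives (12). $\blacksquare$

**Theorem 3.** *For arbitrary sensors, $p_{\rm opt}\le\rho_N\Lambda$. If the network is acyclic, then $p_{\rm opt}\le C\Lambda N^2/\log^2N$ for an absolute constant $C$.*

*Proof.* Let $p>0$ be attained, and let $\nu,\phi$ attain (7). Relabel the nodes so that $\phi_1\ge\dots\ge\phi_N$. Put $\delta_k=\phi_k-\phi_{k+1}$ and $S_k=\{1,\dots,k\}$. For $i<j$ we have $(\phi_i-\phi_j)^2\ge\sum_{k=i}^{j-1}\delta_k(\phi_k-\phi_j)$. Therefore
$$\Lambda\ge\sum_{k=1}^N\delta_k\sum_{j>k}g_j(S_k)(\phi_k-\phi_j). \tag{13}$$
By (11) and (8),
$$\Lambda\ge p\sum_k\omega_k\delta_k^2\ge p/\rho_N. \tag{14}$$

Now suppose the network is acyclic. Define
$$\mu_k=\max_{1\le l\le N+1-k}\ \frac lp\sum_{j\ge k+l}g_j(S_k),$$
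and let $l_k$ attain the maximum. There are at most $2^r$ indices $j$ with $2^r\le j-k<2^{r+1}$, and their values $g_j(S_k)/p$ sum to at most $2^{-r}\mu_k$. By (12) and concavity,
$$\log(1+k)\le\sum_{r\ge0}2^r\log(1+2\mu_k4^{-r})\le2\int_0^\infty\log(1+2\mu_k/t^2)\,dt=2\pi\sqrt{2\mu_k}.$$
Thus $\mu_k\ge\mu:=\log^2N/(32\pi^2)$ for $k\ge k_0:=\lceil\sqrt N\rceil$.

Let $\bar\delta_k=(\phi_k-\phi_{k+l_k})/l_k$, the mean of $\delta$ over $[k,k+l_k)$. From (13),
$$\Lambda\ge p\mu\sum_{k\ge k_0}\delta_k\bar\delta_k.$$
Call $k\ge k_0$ flat if $\bar\delta_k<\phi_{k_0}/(2N)$. Repeatedly take the least uncovered flat index $k$ and cover $[k,k+l_k)$. These intervals are disjoint and have total length at most $N$, so their $\delta$ values sum to at most $\phi_{k_0}/2$. Since $\sum_{k\ge k_0}\delta_k=\phi_{k_0}$, the indices that are not flat carry at least $\phi_{k_0}/2$. Hence
$$\Lambda\ge p\mu\,\phi_{k_0}^2/(4N).$$

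Moreover, (14) and $\omega_k\ge1/2$ give $(\phi_1-\phi_{k_0})^2\le\sqrt N\sum_k\delta_k^2\le2\sqrt N\Lambda/p$. Consequently,
$$1=|\phi|^2\le N\phi_1^2\le2N\big(4N/\mu+2\sqrt N\big)\Lambda/p,$$
which proves the second claim. $\blacksquare$

Two special cases are worth recording.

*Partial measurements.* Under the assumptions of Theorem 2(b), which allow undetectable pairs $(A,C_i)$, we obtain $p_{\rm ME}\ge\beta\min\{1,p_{\rm opt}/\rho_N\}$.

*Symmetric links.* If $g_{ij}=g_{ji}$ for all $i,j\le N$, then $p_{\rm opt}\le2\Lambda$. Indeed, (3) forces a node to reproduce $e^{At}\xi_i$ whenever all its data agree with that trajectory. With $\nu,\phi$ attaining (7), take $x=0$, $\xi_i=\phi_i\nu$, $v_i=\phi_iC_i\nu e^{at}$ and $\epsilon_{ij}=\sqrt{g_{ij}}(\phi_i-\phi_j)\nu e^{at}$. Then $e_i=\phi_i\nu e^{at}$ and $|d|^2\le2\Lambda|e|^2$. The large ratios in Theorem 1 therefore require asymmetric links.

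## VI. Network Design and Extremal Examples

In this section $C_i=\sqrt{g_{i,N+1}}\,I$. A measurement is then a link (2) from node $N+1$, with $\hat x_{N+1}=x$.

### A. From static rules to stable filters

A *prototype* is a network of finite-dimensional, strictly proper, linear time-invariant filters for a scalar signal $x$, on the same weighted graph. Its closed loop
$$\dot\zeta=\mathsf A\zeta+\mathsf bx+\mathsf Ed,\qquad \hat x=\mathsf C\zeta$$
must have $\mathsf A$ Hurwitz and $-\mathsf C\mathsf A^{-1}\mathsf b=\mathbf 1_N$. Its *gain* is $\|\mathsf C(sI-\mathsf A)^{-1}\mathsf E\|_\infty$.

**Lemma 3.** *If a prototype has gain less than $p^{-1/2}$, then linear time-invariant filters attain level $p$ for the plant (1), with exponentially stable error dynamics and any prescribed $\mathcal X_i>0$.*

*Proof.* For $\kappa>0$ use
$$\dot\zeta=(I\otimes A)\zeta+\kappa\big[(\mathsf A\otimes I)\zeta+\mathsf b\otimes x+(\mathsf E\otimes I)d\big],\qquad \hat x=(\mathsf C\otimes I)\zeta.$$
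This network is distributed, since each node speeds up its prototype filter, applies it coordinatewise, and adds a local copy of $A$.

Put $\mathsf z=-\mathsf A^{-1}\mathsf b$, and initialize node $i$ at $\mathsf z_i\otimes\xi_i$, where $\mathsf z_i$ is its block of $\mathsf z$. Then $\eta=\zeta-\mathsf z\otimes x$ satisfies $e=(\mathsf C\otimes I)\eta$ and
$$\dot\eta=(I\otimes A)\eta+\kappa\big[(\mathsf A\otimes I)\eta+(\mathsf E\otimes I)d\big]-\mathsf z\otimes Bw.$$
The strict bounded real lemma gives $\mathsf P>0$ and $\varepsilon>0$ such that
$$2\zeta^\top\mathsf P(\mathsf A\zeta+\mathsf Ed)+p|\mathsf C\zeta|^2-|d|^2\le-\varepsilon|\zeta|^2$$
for all prototype states $\zeta$ and inputs $d$. Hence $V=\kappa^{-1}\eta^\top(\mathsf P\otimes I)\eta$ satisfies
$$\dot V+p|e|^2-|d|^2\le-\varepsilon|\eta|^2+O(\kappa^{-1})(|\eta|^2+|w|^2).$$
Also $V(0)=O(\kappa^{-1})\sum_i|x_0-\xi_i|^2$. Taking $\kappa$ large proves the lemma. $\blacksquare$

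A *static rule* is a set of equations $\hat x_i=F_{ii}\hat x_i+\sum_{j:g_{ij}>0}F_{ij}c_{ij}$, where $j\le N+1$. In vector form it reads $L\hat x=fx+Ed$, with $L=I-(F_{ij})_{i,j\le N}$, $f_i=F_{i,N+1}$ and
$$EE^\top=\operatorname{diag}(\sigma_i^2),\qquad \sigma_i^2=\sum_{j:g_{ij}>0}F_{ij}^2/g_{ij}.$$
Such a rule may contain algebraic loops, and inserting lags may destabilize it. It can nevertheless be implemented if it can be switched on continuously with bounded gain.

**Lemma 4.** *Let $F(\theta)$, $0\le\theta\le1$, be a continuous family of static rules with $F(0)=0$ and $L(1)\mathbf 1_N=f(1)$. Suppose $L(\theta)$ is invertible and $\|L(\theta)^{-1}E(\theta)\|<\gamma$ for all $\theta$. Then there is a prototype of gain less than $\gamma$.*

*Proof.* Bernstein approximation preserves endpoints and zero entries, so we may assume that $F$ is a polynomial. By compactness there is $r>0$ such that invertibility and the strict norm bound hold for all complex $\theta$ at distance at most $r$ from $[0,1]$. Take an integer $m\ge4/r$ and put
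$$h(s)=\frac1m\sum_{q=1}^m\frac1{1+2^{-q}s}.$$
For $\operatorname{Re}z\ge0$, the number $1/(1+z)$ lies within $\min(|z|,|z|^{-1})$ of $\{0,1\}$. Over $z=2^{-q}s$ these distances sum to at most $4$. Thus $h$ maps the closed right half-plane to within $r$ of $[0,1]$.

Let each node replace its coefficients by the transfer functions $F_{ij}(h(s))$. These are stable, and they are strictly proper because $h(\infty)=0$ and $F(0)=0$. Let $\mathsf A_0$ be the Hurwitz state matrix of their minimal realizations before the loops are closed. Then
$$\det(sI-\mathsf A)=\det(sI-\mathsf A_0)\det L(h(s)),$$
so $\mathsf A$ is Hurwitz. The transfer matrix from $d$ is $(L^{-1}E)(h(s))$, whose $H_\infty$ norm is less than $\gamma$. Since $h(0)=1$, the static response to $x$ is $\mathbf 1_N$. $\blacksquare$

### B. A chain with backward links

Let node $k$ receive from node $k+1$ (the forward link) and from all nodes $j<k$ (the backward links). Only node $N$ measures the plant. The intended rule is
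$$\frac1k\Big(\hat x_k+\sum_{j<k}c_{kj}\Big)=c_{k,k+1}.$$
Node $k$ thus makes the mean of the first $k$ estimates follow the forward message, giving negative weights to its other neighbours. After row scaling, $L$ is Helmert's orthogonal matrix [13]. We join it to the identity through its classical factorization into plane rotations.

Let $\chi_k$ be the coordinate row vectors and let $\alpha_k=\theta\arctan\sqrt k$. Put $\mathbf a_1=\chi_1$ and, for $k<N$,
$$\mathbf l_k=\cos\alpha_k\,\mathbf a_k-\sin\alpha_k\,\chi_{k+1},\qquad \mathbf a_{k+1}=\sin\alpha_k\,\mathbf a_k+\cos\alpha_k\,\chi_{k+1}.$$
Let $L(\theta)$ have rows $\mathbf l_1,\dots,\mathbf l_{N-1},\mathbf a_N$, and let $f(\theta)=\theta\sqrt N\chi_N^\top$.

The matrix $L(\theta)$ is orthogonal. Its $k$th row vanishes beyond column $k+1$, so it respects the graph. At $\theta=0$ we have $L=I$ and $f=0$. At $\theta=1$, induction gives $\mathbf a_k=\mathbf 1_k^\top/\sqrt k$, and hence $L(1)\mathbf 1_N=f(1)$. For every $\theta$, the squared forward coefficient of node $k$ is at most $\omega_k$, and its squared backward coefficients sum to at most $1$.

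If the backward links have precision $b$, Lemmas 3 and 4 therefore give
$$\frac1{p_{\rm opt}}\le\max_k\frac{\omega_k}{g_{k,k+1}}+\frac1b. \tag{15}$$
On the other hand, backward links contribute nothing to $\mathcal E_\nu(\phi)$ when $\phi_1\ge\dots\ge\phi_N\ge0$.

*Proof of Theorem 1(a).* Theorems 2 and 3 give $p_{\rm opt}\le\rho_Np_{\rm ME}$. For the converse, take $g_{k,k+1}=\omega_k$. Replacing the increments of $\phi$ by their absolute values shows that (8) has a nonnegative, nonincreasing maximizer. Hence $p_{\rm ME}=\Lambda\le1/\rho_N$. By (15), $p_{\rm opt}\ge b/(b+1)$, and so $p_{\rm ME}>0$ by Theorem 3. Let $b\to\infty$. $\blacksquare$

*Proof of Theorem 1(c).* Give all links between filters precision $1$, and let $g_{N,N+1}=c$. The rows of $L$ have unit length, so $\sigma_k^2\le1$ for $k<N$ and $\sigma_N^2\le1+N/c$. Lemmas 3 and 4 give $1/p_{\rm opt}\le1+N/c$. Inequality (11) with $|S|=N$ gives $1/p_{\rm opt}\ge N/c$. Finally, the nonincreasing vector $\phi_k=\sin\frac{(N-k)\pi}{2N-1}$ gives
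$$p_{\rm ME}=\Lambda\le4\sin^2\frac{\pi}{4N-2}\le\frac{\pi^2}{(2N-1)^2}.\qquad\blacksquare$$

### C. An acyclic network

The second example unrolls the Elias–Schalkwijk–Kailath feedback scheme [14], [15], which repeatedly amplifies and retransmits the current error.

*Proof of Theorem 1(b).* The upper bound follows from Theorems 2 and 3. For the lower bound, take $N$ large, $\ell=\lceil\log_2N\rceil$ and $m=\lfloor N/(2\ell+1)\rfloor$.

*The network.* Connect $m$ stages in series. A stage has nodes $r_0,\dots,r_\ell$ and $q_1,\dots,q_\ell$. Its input $z$ is the node $r_\ell$ of the preceding stage, or the plant for the first stage. The links $z\to r_0$ and $q_k\to r_k$ have precision $1$. The links $z\to q_k$, $r_{k-1}\to q_k$ and $r_{k-1}\to r_k$ have a large precision $b$. Each leftover node copies a sensor of precision $b$.

Give $\phi$ the value $s$ on the $r$-nodes of stage $s$, the value $s-1$ on its $q$-nodes, and zero on leftover nodes. Only unit links contribute to (7), so $\mathcal E_\nu(\phi)=m(\ell+1)$. Since $|\phi|^2\ge(\ell+1)m^3/3$, we obtain $p_{\rm ME}\le3/m^2$.

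*A static rule.* Use
$$\hat x_{r_0}=c_{r_0z},\qquad \hat x_{q_k}=2^kc_{q_kz}-(2^k-1)c_{q_kr_{k-1}},$$
$$\hat x_{r_k}=2^{-k}c_{r_kq_k}+(1-2^{-k})c_{r_kr_{k-1}}.$$
The weights at each node sum to one. First ignore the disturbances on links of precision $b$, and let $\epsilon_k$ be the disturbance on the unit link into $r_k$. Then
$$e_{r_k}=e_z+2^{-k}\epsilon_k,\qquad e_{q_k}=e_z-2(1-2^{-k})\epsilon_{k-1}.$$
Taken over all stages, the second terms have norm at most $\sqrt5|d|$. Each stage input satisfies $|e_z|\le2^{-\ell}\sqrt m\,|d|$, so the first terms have norm at most $2^{-\ell}\sqrt{Nm}\,|d|\le|d|$. The ignored disturbances add a term that vanishes as $b\to\infty$. For large $b$ the static gain is therefore less than $4$.

*First-order filters.* Number the nodes topologically and separate their time scales:
$$\dot{\hat x}_i=\varrho^{-i}\sum_jF_{ij}(c_{ij}-\hat x_i),\qquad\varrho>1.$$
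The state matrix is triangular and Hurwitz, so this is a prototype. Its transfer matrix from $d$ is a polynomial $\mathcal T(t)$ in the variables $t_i=(1+\varrho^is)^{-1}$.

For each imaginary $s$, at most one $i$ satisfies $\varrho^{-1/2}<|\varrho^is|<\varrho^{1/2}$. As $\varrho\to\infty$, the vector $t$ thus approaches, uniformly in $s$, the set of vectors $(1,\dots,1,t_i,0,\dots,0)$ with $|t_i|\le1$. On this set $\mathcal T(t)=\operatorname{diag}(t)\,\mathcal T(\mathbf 1_N)$. Hence the prototype has gain less than $4$ for large $\varrho$.

Lemma 3, with $\mathsf z=\mathbf 1_N$, turns it into observers (4) with constant gains that attain level $1/16$. Theorem 3 gives $p_{\rm ME}=\Lambda>0$, and
$$p_{\rm opt}/p_{\rm ME}\ge m^2/48=\Omega(N^2/\log^2N).\qquad\blacksquare$$

**Remark 1.** By Proposition 1(a), both examples outperform every observer (4) certified by a sum of quadratic node storage functions, by the same orders in $N$. In the second example the better filter is itself of the form (4). Restricting the storage function can thus cost a factor of order $N^2/\log^2N$ on its own.

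## VII. CONCLUSIONS

For non-Hurwitz plants, links of the form (2) and isotropic sensors, the optimally tuned minimum-energy design guarantees exactly the level $\Lambda$. Causal filters can improve on it by at most $\rho_N=4N^2/\pi^2+O(N)$, and this factor is sharp for every $N$. On acyclic networks the sharp order is $N^2/\log^2N$.

The improving filters use high bandwidth. The first example also needs large degrees and additional filter states, while the second needs links of unequal precision. We have not determined the worst case for bounded-degree networks with identical links. Consensus error weights and rank-deficient communication matrices are also outside the scope of these results.
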